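# Differential Reinforcement of Interresponse Times in the Linear Free-Responding Model: The Ratio–Interval Difference and Scalar Timing

Claude

*Autonomous unpublished manuscript*

Skinner ascribed the slower responding on interval than on ratio schedules to the selective reinforcement of long interresponse times. This explanation is examined in Norman's linear model. It is assumed that temporal generalization is stochastically monotone, that it is not the sole effect of reinforcement, and that reinforcement is at least as effective as nonreinforcement. At all such learning rates, a random-interval schedule yields interresponse times stochastically at least as long as those on the random-ratio schedule that maintains the same strength of conditioning. No other schedule with independent, identically distributed intervals of finite mean has this property for every such learner. The asymptotic distribution is then determined for long fixed-interval, variable-interval, and DRL schedules, assuming Weber's law, sufficiently weak nonreinforcement, and some regularity conditions. It is a mixture of fast responses and a component whose time scale is proportional to that of the schedule. The number of responses per reinforcement tends to a finite limit, and the ratio–interval difference is unbounded.

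---

On an interval schedule a pause raises the chance that the next response will be reinforced. On a ratio schedule it does not. Skinner (1938) inferred that interval schedules should generate longer interresponse times (IRTs), and Anger (1956) and Platt (1979) supplied experimental support. The inference has a gap. The schedule determines how reinforced IRTs compare with emitted IRTs at a given moment, but the experimenter measures the steady state of a feedback process. A fast responder collects its reinforcements at a different pace from a slow one, and so leaves its present state at a different pace.

Norman (1966) formulated a model in which the question can be posed exactly. His equation for the asymptotic IRT distribution contains an unknown covariance, which he controlled by expanding to first order in two small parameters. His first-order term has the sign that Skinner predicted. But fixed-interval schedules lay outside his theory, and he observed that accurate timing would require parameter values beyond the reach of the expansion. Other mathematical accounts were given by Ambler (1973) and Killeen (1994). The closest later models are those of Peele, Casey, and Silberberg (1984), Wearden and Clark (1988), and Tanno and Silberberg (2012), which reproduce the ratio–interval difference in computer simulations. I know of no proof of the effect for a general class of learners.

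Section II proves Skinner's inference for random-interval schedules and shows that it can fail for every other interval schedule. Section III shows that Weber's law restores it when intervals are long and nonreinforcement is weak, and obtains the limiting IRT distribution. Its timed component has the scale invariance that Gibbon (1977) made central to the theory of timing. Here that invariance arises although the learner keeps no record of the time since reinforcement.

## I. THE MODEL AND THE SCHEDULES

A measure and its distribution function are denoted by the same letter. The total mass of $\nu$ is $|\nu|$, the unit mass at $t$ is $\delta_t$, and $a\wedge b=\min(a,b)$.

The $n$th IRT $t_n>0$ is drawn from the current distribution $x_n$, with $x_1=F_0$. Let $k_n$ be 1 or 0 according as it is reinforced or not. Norman's rule is

$$
x_{n+1}=\begin{cases}(1-\theta_0)x_n+\theta_0F_0,&k_n=0,\\ (1-\theta_1)x_n+\theta_1[(1-\alpha)F_1+\alpha L(\cdot,t_n)],&k_n=1.\end{cases}\tag{1}
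$$

Here $F_0$ describes operant-level responding, $F_1$ describes fast responding, and the distribution function $L(\cdot,s)$ describes generalization from a reinforced IRT $s$. The means of $F_0,F_1$ are $M_0,M_1$. A *learner* is any choice of these ingredients such that

$$
0\le\theta_0\le\theta_1\le1,\quad\theta_1>0,\quad0\le\alpha<1,\quad L(t,s)\text{ is nonincreasing in }s.\tag{2}
$$

Put $\lambda=\theta_0/\theta_1$. Norman's estimates of $\lambda$ were of order $10^{-4}$.

Define the *memory* $\nu_n$ by $\nu_1=0$ and

$$
\nu_{n+1}=\begin{cases}(1-\theta_0)\nu_n,&k_n=0,\\ (1-\theta_1)\nu_n+\theta_1\delta_{t_n},&k_n=1.\end{cases}
$$

With $\nu L=\int L(\cdot,s)\,\nu(ds)$, induction gives

$$
x_n=(1-|\nu_n|)F_0+(1-\alpha)|\nu_n|F_1+\alpha\,\nu_nL.\tag{3}
$$

Three classes of schedules are considered.

- A *simple contingent* schedule reinforces an IRT $t$ with probability $u(t)$.
- A *ratio* schedule generates the sequence $k_n$ without reference to the IRTs. Examples are fixed-ratio and random-ratio (RR), for which $u$ is constant.
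- An *interval* schedule reinforces the first response made at least $D_j$ seconds after the $(j-1)$st reinforcement, or after the start if $j=1$. The $D_j$ are independent copies of a positive variable $D$ with finite mean. Constant $D$ gives fixed-interval. Exponential $D$ gives random-interval (RI), which is simple contingent with $u(t)=1-e^{-\gamma t}$.

Write $\langle Y\rangle=n^{-1}\sum_{j\le n}EY_j$, and set

$$
\bar I_n=\langle x\rangle,\qquad w_n=\langle|\nu|\rangle,\qquad p_n=\langle k\rangle .
$$

An *asymptote* $(I,w,p)$ is a limit of these along a subsequence, pointwise in the case of $\bar I_n$. Asymptotes exist by Helly's theorem, and the results below hold for all of them. Under the hypotheses of Norman's ergodic theorem, $I$ is his asymptotic IRT distribution. The mean IRT is $M=M(I)=\int_0^\infty(1-I(t))\,dt$. The number $w$ is the share of behavior raised above operant level, and will be called the *strength of conditioning*.

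## II. COMPARISON OF INTERVAL AND RATIO SCHEDULES

### A. Nondecreasing Reinforcement Functions

For $0\le w\le1$ let $R_w$ be the unique distribution satisfying

$$
R_w=(1-w)F_0+(1-\alpha)wF_1+\alpha w\,R_wL.\tag{4}
$$

It depends continuously on $w$. Taking expectations in (1) shows that RR with probability $p>0$ has asymptote $R_w$, where $w=p/[\lambda+(1-\lambda)p]$. If $\theta_0=0$, every ratio schedule that reinforces infinitely often has asymptote $R_1$.

For a reinforcement function $u$, let $\kappa(a)$ be the least of the four numbers

$$
(1-\alpha)\int(u(t)-u(a))^{\pm}\,dF_i(t),\qquad i=0,1,
$$

where $\pm$ denotes the positive or negative part.

**THEOREM 1.** *Let $u$ be nondecreasing, and suppose that $\theta_0>0$ or that $u>0$ on $(0,\infty)$. Then, for every learner,*

$$
I(t)\le R_w(t)\qquad\text{for all }t.\tag{5}
$$

*If in addition $L(\cdot,s)$ has mean $s$ for every $s$, then*

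$$
M\ge M(R_w)+\frac{\alpha}{1-\alpha w}\int_0^\infty\frac{\kappa(a)\,da}{\lambda+(1-\lambda)u(a)}.\tag{6}
$$

The last term is positive on RI whenever $\alpha>0$ and $F_0,F_1$ have positive densities.

**PROOF.** For any Borel set $A$,

$$
\nu_{j+1}(A)-\nu_j(A)=\theta_1\{k_j1_A(t_j)-[\lambda+(1-\lambda)k_j]\nu_j(A)\}.
$$

The left side telescopes, so

$$
\big\langle u(t)1_A(t)-[\lambda+(1-\lambda)u(t)]\,\nu(A)\big\rangle\to0.\tag{7}
$$

Centering $u$ at its mean in (7) produces a covariance of unknown sign. Instead we center it at its value on the boundary of $A$. Fix $a>0$, and put $c=u(a)$ and $\lambda_c=\lambda+(1-\lambda)c>0$. Then (7) reads

$$
\lambda_c\langle\nu(A)\rangle-c\bar I_n(A)=\big\langle(u(t)-c)\,[1_A(t)-(1-\lambda)\nu(A)]\big\rangle+o(1).\tag{8}
$$

Let $A$ be $(a,\infty)$ or $[a,\infty)$. The quantity averaged on the right is

$$
(1-z)(u(t)-c)^++z\,(u(t)-c)^-,\qquad z=(1-\lambda)\nu(A)\in[0,1].
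$$

By (3), $x_j$ dominates $1-\alpha$ times a convex combination of $F_0$ and $F_1$. The conditional expectation of this quantity given the past is therefore at least $\kappa(a)$. In the same way, when $A$ is replaced by $A^c$ the conditional expectation is at most $-\kappa(a)$.

Multiply (8) for $A$ by $\bar I_n(A^c)$, multiply (8) for $A^c$ by $\bar I_n(A)$, and subtract. With $\sigma_n=\langle\nu\rangle-w_n\bar I_n$, a signed measure of total mass zero, the result is

$$
\liminf\sigma_n(A)\ge e(a):=\kappa(a)/\lambda_c.
$$

Subtracting (4) from the average of (3) and iterating gives

$$
\bar I_n-R_{w_n}=\sum_{k\ge1}\alpha^kw_n^{k-1}\sigma_nL^k.
$$

By (2), $f_{k,t}(s)=(\delta_sL^k)(t,\infty)$ is nondecreasing in $s$. It is thus a constant plus a positive mixture of indicators of half-lines. Fatou's lemma yields

$$
R_w(t)-I(t)\ge\sum_{k\ge1}\alpha^kw^{k-1}\int e(a)\,df_{k,t}(a)\ge0.
$$

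If $L$ preserves means, then $\int_0^\infty f_{k,t}(a)\,dt=a$, and integration over $t$ gives (6). Q.E.D.

The form of the memory entered only through (3) and (7). Suppose that nonreinforcement has no effect and that $\nu_n$ gives weight $q_l\ge0$ to the $l$th most recent reinforced IRT, with $\sum q_l=1$. Then

$$
\Big|\sum_{j\le n}k_j[1_A(t_j)-\nu_j(A)]\Big|\le\sum_{i=0}^{n}\sum_{l>i}q_l=o(n).
$$

So (7) holds with $\lambda=0$, and Theorem 1 holds for *every* such weighting, including the moving windows used in simulations.

When $0<\lambda<1$ the schedules must be matched by $w$ rather than by $p$. To see why, take an RI schedule and $\alpha=0$, so that $I=R_w$. Put $\mu_i=\int u\,dF_i$. Applied to the whole half-line, (7) gives

$$
[\lambda+(1-\lambda)p]\,w=p+(1-\lambda)(\mu_0-\mu_1)\operatorname{var}|\nu|,
$$

with the variance taken over the long run. If $F_0$ is stochastically longer than $F_1$, RI is then faster than RR at equal $p$. Matching by $w$ removes this effect, which has nothing to do with temporal generalization.

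### B. The Converse

**THEOREM 2.** (i) *If $u$ is not nondecreasing, some learner has $M<M(R_w)$.*

(ii) *On any interval schedule other than RI, some learner has $M<M(R_w)$.*

(iii) *If $D$ takes finitely many values and $K$ is any number, some learner with $\theta_0=0$ has $KM<M(R_1)$.*

Thus RI is the only interval schedule on which (5) holds for all learners. By (iii), a learner can respond arbitrarily many times faster on a fixed-interval schedule than on every fixed-ratio schedule. The learners constructed here have discrete IRT distributions, and in (ii) $F_0$ is not required to be slower than $F_1$.

**PROOF.** (i) Choose $s<s'$ with $u(s)>u(s')$. Let $\lambda=1$, $\alpha=\frac12$, $L(\cdot,t)=\delta_t$, and let $F_0=F_1$ be uniform on $\{s,s'\}$. Then $R_w=F_0$. By (3) and (7), $I\{t\}$ is proportional to $1/(2-u(t))$ on these two points, and so favors $s$.

(ii) There is an $a>0$ such that $D$ has no atom at a multiple of $a$ and $N=\lceil D/a\rceil$ is not geometric. Otherwise $P(D>ka)=P(D>a)^k$ for all $k$ and all but countably many $a$, which by right continuity makes $D$ exponential. Put $p_*=1/EN$. Choose $\theta\in(0,1)$ such that $\varphi=E(1-\theta)^{N-1}$ differs from its geometric value $p_*/(p_*+\theta-p_*\theta)$.

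Take $\theta_0=\theta_1=\theta$, $\alpha=\frac12$, $L(\cdot,t)=\delta_t$, and $F_i=\delta_{a_i}$ with $a_0\ne a_1$. Error terms below refer to $a_0,a_1\to a$. Let $N_j$ be the number of responses made for the $j$th reinforcement. Then $N_j=\lceil D_j/a\rceil$, except on an event of probability $o(1)$ that depends only on $D_j$. Also $N_j$ always lies between $\lceil D_j/a_0\rceil$ and $\lceil D_j/a_1\rceil$. Hence $w=p=p_*+o(1)$.

Let $Y_j$ be the probability of $a_1$ at the first of these responses, and let $\xi_j$ indicate that the reinforced IRT is $a_1$. Then

$$
Y_{j+1}=(1-\theta)^{N_j}Y_j+\tfrac12\theta(1+\xi_j),\qquad E(\xi_j\mid\text{past})=\varphi Y_j+o(1).
$$

By the strong law for bounded martingale differences, the long-run averages satisfy

$$
\bar\xi=\varphi\bar Y+o(1),\qquad\bar Y=(1-\theta)\varphi\bar Y+\tfrac12\theta(1+\bar\xi)+o(1).
$$

Therefore $\bar\xi\to\theta\varphi/[2-(2-\theta)\varphi]$. By (3), (7), and (4),

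$$
I\{a_1\}=\tfrac12p_*(1+\bar\xi)+o(1),\qquad R_w\{a_1\}=\frac{p_*}{2-p_*}+o(1).
$$

The two limits agree only if $\varphi$ has its geometric value. They do not depend on the order of $a_0$ and $a_1$. Choose the order so that $I$ has the excess at the shorter IRT.

(iii) Let $d_*$ be the least value of $D$, and let $J$ be a large integer. Call $b\in[d_*/J,d_*/3]$ a breakpoint if $d/b$ is an integer for some value $d$ of $D$. For small $\eta>0$, form the grid of points $b\pm\eta$. We claim that for neighboring grid points $s,s'$, in either order, and for every value $d$,

$$
\text{exactly one integer }j\ge0\text{ satisfies }js<d\le js+s'.\tag{9}
$$

If $\lceil d/s\rceil=\lceil d/s'\rceil=k$, that integer is $k-1$. Otherwise $\{s,s'\}=\{b-\eta,b+\eta\}$ and $d=kb$ with $k\ge3$. It is then $k$ for $s=b-\eta$ and $k-1$ for $s=b+\eta$, because $(k-1)s+s'=d\mp(k-2)\eta$ in the two cases.

Let $\pi$ be a strictly positive distribution on the grid with mass $\frac13$ at each of its end points $s_{\min},s_{\max}$. Let $\Gamma$ be an irreducible nearest-neighbor Markov generator with $\pi\Gamma=0$. Take

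$$
\theta_0=0,\quad\theta_1=1,\quad F_0=F_1=\pi,\quad\alpha=1-\varepsilon^2,\quad L=\mathrm{Id}+\varepsilon\Gamma,
$$

with $L$ extended off the grid as a step function. For small $\varepsilon$ this is a learner, and $R_1=\pi$. Thus $M(R_1)\ge s_{\max}/3$.

On the interval schedule the reinforced IRTs form a Markov chain. The number of responses per reinforcement is bounded, so by (9) its transition matrix is $\mathrm{Id}+\varepsilon\Gamma+O(\varepsilon^2)$. Its stationary distribution therefore tends to $\pi$ as $\varepsilon\to0$. The mean number of responses per reinforcement is then at least $ED/(3s_{\min})-o(1)$, while the mean time per reinforcement is at most $2ED$. Hence $M\le6s_{\min}+o(1)$. Finally, $s_{\max}/s_{\min}$ is arbitrarily large when $J$ is large. Q.E.D.

## III. THE ASYMPTOTIC IRT DISTRIBUTION ON LONG SCHEDULES

### A. The Limit Theorem

The following assumptions hold throughout this section.

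**(W)** The numbers $\alpha$ and $\theta=\theta_1$ lie in $(0,1)$. The distributions $F_0,F_1$ have finite means and unbounded supports. Generalization obeys Weber's law, $L(t,s)=G(t/s)$, where $G$ has a unimodal density with mode 1, mean 1, and support in some $[1/B,B]$.

Norman's exponential $F_0$, gamma $F_1$, and uniform $G$ qualify. These ingredients stay fixed while the scale $\tau$ of the schedule tends to infinity. The rate $\theta_0\ge0$ may depend on $\tau$. There are two cases.

- *Interval case.* The intervals are $\tau D_j$, with $ED^4<\infty$, and $\theta_0\tau$ is bounded.
- *DRL case* (differential reinforcement of low rate). Here $u(t)=u_0>0$ for $t\ge\tau$ and $u(t)=0$ otherwise, and $\theta_0\log(1-F_0(\tau))\to0$. In this case we put $D_j=1$.

**THEOREM 3.** *Under (W), in either case, there are a continuous distribution $H$ on $(0,\infty)$ and a number $N^*<\infty$ such that*

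$$
\sup_t\big|I(t)-(1-\alpha)F_1(t)-\alpha H(t/\tau)\big|\to0,\qquad p\to\alpha/N^*.\tag{10}
$$

*Both depend only on $G$, $\theta_1$, and the schedule with $\tau=1$. The mean of $H$ is infinite.*

The limit is described by a *reduced chain*, whose state is a probability measure $\nu$ on $(0,\infty)$, or on $[1,\infty)$ in the DRL case. IRTs are drawn independently from $\nu L$ until one, $T$, is reinforced by the schedule with $\tau=1$. The state then becomes $(1-\theta)\nu+\theta\delta_T$. Let $\Lambda(\nu)$ be the expected number of draws. It will be shown that this chain has a unique stationary law $\Omega$, and that

$$
N^*=\int\Lambda(\nu)\,\Omega(d\nu),\qquad H=\frac1{N^*}\int\Lambda(\nu)\,\nu L\;\Omega(d\nu).\tag{11}
$$

The main task is to show that remembered IRTs grow to order $\tau$ (Lemmas 1 and 2) and no further (Lemma 3).

A *cycle* consists of the responses after one reinforcement up to and including the next. If the memory at its start is $\nu$, its IRTs are the first $N$ terms of an independent sequence $t_1,t_2,\dots$ with laws

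$$
b_i+a_i\,\nu L,\qquad a_i=\alpha(1-\theta_0)^{i-1}.\tag{12}
$$

Here $b_i\le F_0+F_1$ as measures, and $b_i$ dominates $1-\alpha$ times a convex combination of $F_0$ and $F_1$. An IRT drawn from $b_i$ is called *background*. The others are *copies* $sX$, where $s$ is drawn from memory and $X$ has law $G$. With $T=t_N$, the next memory is

$$
\nu'=(1-\theta)(1-\theta_0)^{N-1}\nu+\theta\delta_T.\tag{13}
$$

Two elementary facts about independent IRTs will be used.

(a) *If $E(t_i\wedge y)\ge\mu$ for all $i$, the number of IRTs beginning in a time window of length $\ell$ has mean at most $(\ell+y)/\mu$ and second moment at most $2(\ell+y)^2/\mu^2$.* Indeed the sum of $t_i\wedge y$ over these IRTs is at most $\ell+y$, and whether $t_i$ begins in the window is decided by its predecessors. For the second moment, apply the same bound conditionally at each beginning.

(b) *$P(T>a)\ge\inf_iP(t_i>a)$.* Indeed, given everything except $t_i$, the events $\{N=i\}$ and $\{t_i>a\}$ are both increasing in $t_i$. So $P(N=i,\,t_i>a)\ge P(N=i)P(t_i>a)$, and one sums over $i$.

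### B. A Uniform Renewal Estimate

For a fixed nonlattice renewal process, the interval in progress at a late time is approximately length-biased (see Arratia, Goldstein, and Kochman, 2019). A one-sided version is needed that is uniform over memories, which may have mass on many scales. Put

$$
\phi(v)=\frac1{1-\theta+\theta v}.
$$

**LEMMA 1.** *There are $\delta_0>0$ and $C_0$ such that for each $\varepsilon\in(0,\frac12)$ there is $\eta\in(0,1)$ with the following property. Let $h=\eta\tau$, let $|\nu|\le1$, and suppose that $S=\int(s\wedge h)\,\nu(ds)$ lies in $[1/\varepsilon,\varepsilon h]$. Let the $t_i$ be independent with laws $b_i+a_i\nu L$, where $b_i\le F_0+F_1$ and $(1-\varepsilon)\alpha\le a_i\le\alpha$. Then the IRT $T$ in progress at the independent time $d=\tau D$ satisfies*

$$
E\,\phi\big((T\wedge h)/S\big)\le1-\delta_0+C_0\varepsilon.
$$

**PROOF.** Constants in $O(\varepsilon)$ depend only on the ingredients in (W). Let $g(t)=\phi(t/S)$ for $t\le S/\varepsilon$ and $g(t)=0$ otherwise. Since $S/\varepsilon\le h$ and $\phi(1/\varepsilon)\le\varepsilon/\theta$, it suffices to bound $Eg(T)$.

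*Step 1: the length-biased mean.* The function $\psi(v)=v\phi(v)$ is at most $1/\theta$ and satisfies

$$
\psi(v)=\theta+(1-\theta)v-\chi(v),\qquad\chi(v)=\theta(1-\theta)(v-1)^2\phi(v).
$$

The function $v\mapsto E\chi(vX)$ is continuous, is positive because $X$ is not constant, and tends to infinity. Let $\delta_0>0$ be its infimum over $v\ge0$.

Let $Y$ have the law of $(s\wedge h)/S$ under $\nu$, with the missing mass placed at 0, and be independent of $X$. Then $E(YX)=1$, so $E\psi(YX)\le1-\delta_0$. Also $\nu(h,\infty)\le S/h\le\varepsilon$. Therefore

$$
E[t_ig(t_i)]\le\frac{M_0+M_1}{1-\theta}+\alpha S\Big(1-\delta_0+\frac\varepsilon\theta\Big)\le\alpha S\,[1-\delta_0+O(\varepsilon)].\tag{14}
$$

*Step 2: averaging over the time of inspection.* Choose $y<h$ with $\int(s\wedge y)\,d\nu=(1-\varepsilon)S$. Then

$$
y\ge S/2,\qquad\nu(y,\infty)\ge\varepsilon S/h,\qquad E(t_i\wedge By)\ge(1-\varepsilon)^2\alpha S.\tag{15}
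$$

The last bound uses $(sX)\wedge By\ge X(s\wedge y)$. Put $\ell=y/\varepsilon^2$, and let $T(v)$ be the IRT in progress at time $v$. An IRT contributes to $\int_d^{d+\ell}g(T(v))\,dv$ only if it begins in $[d-S/\varepsilon,\,d+\ell]$, and then contributes at most $t_ig(t_i)$. By (a), (14), and (15),

$$
E\,\frac1\ell\int_d^{d+\ell}g(T(v))\,dv\le\frac{\ell+S/\varepsilon+By}{\ell(1-\varepsilon)^2}\,[1-\delta_0+O(\varepsilon)]\le1-\delta_0+O(\varepsilon).\tag{16}
$$

*Step 3: removing the average.* By Khinchine's representation of unimodal laws (Feller, 1971), $X$ has the law of $1+UZ$, with $U$ uniform on $(0,1)$ and $Z$ independent of $U$. Here $Z\ne0$ almost surely. Write each copy as $s_i(1+U_iZ_i)$, and let $\mathcal H$ be generated by $D$ and all the randomness except the $U_i$.

For a copy put $\ell_i=s_i|Z_i|$ and $\bar t_i=Bs_i$. For a background IRT put $\ell_i=0$ and $\bar t_i=t_i$. Thus $t_i\le\bar t_i$. Let $J$ be the first index with

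$$
\sum_{i\le J}\ell_i^2\ge(\ell/\varepsilon)^2=y^2\varepsilon^{-6}.
$$

We claim that, for fixed $\varepsilon$, the variables $h^{-1}\sum_{i<J}\bar t_i$ are tight, uniformly in $\nu,\tau,\eta$ and the laws of the $t_i$.

Call a copy *long* if $s_i>y$. The values $Z_{(1)},Z_{(2)},\dots$ belonging to successive long copies are independent and distributed as $Z$. Let $J'$ be the first index at which the sum of their squares reaches $\varepsilon^{-6}$. Then $EJ'<\infty$, and there are at most $J'$ long copies up to $J$. A copy before $J$ has $s_i\le y\varepsilon^{-3}/|Z_i|$. So the long copies contribute at most

$$
hB\varepsilon^{-3}\sum_{k\le J'}|Z_{(k)}|^{-1},
$$

which is $h$ times a finite variable of fixed law. By (15), each IRT is a long copy with probability at least $\alpha\varepsilon S/(2h)$. Wald's identity gives $EJ\le2hEJ'/(\alpha\varepsilon S)$. The other IRTs therefore contribute at most $(BS+M_0+M_1)EJ$ in expectation, which is at most a constant times $h$. This proves the claim.

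Since $D>0$, we can now choose $\eta$ so that the event

$$
\mathcal E=\Big\{\sum_{i<J}\bar t_i+h<\tau D\Big\}\in\mathcal H
$$

has probability at least $1-\varepsilon$. On $\mathcal E$, none of the first $J$ IRTs can both be at most $h$ and be in progress at a time $v\ge d$. So for $v\ge d$, $g(T(v))$ is one fixed function of $v-\sum_{i\le J}t_i$ and $(t_i)_{i>J}$, with values in $[0,1/(1-\theta)]$.

Given $\mathcal H$, the sum $\sum_{i\le J}t_i$ is independent of the later IRTs. It is a constant plus independent uniform variables, so it has a log-concave density, with variance at least $\ell^2/(12\varepsilon^2)$. A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). A shift by at most $\ell$ therefore changes the probability of any event by at most $\sqrt{12}\,\varepsilon$. Hence $Eg(T(d))\le Eg(T(d+v))+O(\varepsilon)$ for $0\le v\le\ell$. Combining this with (16) proves the lemma. Q.E.D.

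### C. Growth of the Remembered IRTs

From now on $C$ denotes a constant independent of $\tau$ and of the state.

**LEMMA 2.** *There are $\eta\in(0,1]$, $S_0$, $r\in(1,2]$, and $\delta>0$ with the following property. Let $h=\eta\tau$, $S=\int(s\wedge h)\,d\nu$, and $V=h/\max(S,S_0)$, and let $V'$ be the value of $V$ one cycle later. For all large $\tau$,*

$$
E(N^2\mid\nu)\le CV^2,\qquad E(V'^{\,r}\mid\nu)\le(1-\delta)V^r+C.\tag{17}
$$

*In the DRL case this is asserted when $\nu[\tau,\infty)\ge\theta$, as holds in every cycle but the first.*

**PROOF.** Given $\varepsilon$, let $n_0$ be the largest $i$ with $(1-\theta_0)^{i-1}\ge1-\varepsilon$, or $\infty$ if $\theta_0=0$. Then $n_0\ge\varepsilon/\theta_0$.

*DRL case.* Take $\eta=S_0=1$ and $\varepsilon=\frac12$. Then $V$ and $V'$ lie in $[1,1/\theta]$. Each of the first $n_0$ responses is reinforced with probability at least $q=u_0\alpha\theta(1-G(1))/2>0$. Each later one is reinforced with probability at least $u_0(1-F_0(\tau))/2$. Thus

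$$
EN^2\le C+Ce^{-q/(2\theta_0)}(1-F_0(\tau))^{-2},
$$

which is bounded.

*Interval case.* Choose $\varepsilon$ small and $r$ near 1 so that

$$
(1-\varepsilon)^{-2}(1-\theta)^{1-r}(1-\delta_0+C_0\varepsilon)\le1-\delta_0/2,\tag{18}
$$

and take $\eta$ from Lemma 1. Modify the sequence (12) by giving every term after the $n_0$th the law of $t_{n_0}$. Let $\hat N,\hat T$ refer to the modified sequence. They equal $N,T$ on the event $\{N\le n_0\}=\{\hat N\le n_0\}$.

By (a) with $y=Bh$, we have $E(\hat N^2\mid D)\le C(1+D)^2\tau^2/S^2$. Since $\tau/n_0$ is bounded,

$$
P(N>n_0\mid D)\le C(1+D)^2/S^2.\tag{19}
$$

By (a) with $y=1$, the number of responses left in the true cycle at any trial has conditional second moment at most $C(1+D)^2\tau^2$. This gives $EN^2\le C\tau^2$. Together with (19) and $N\le\hat N+(N-n_0)^+$, it also gives $EN^2\le C\tau^2E(1+D)^4/S^2$. The first part of (17) follows for any fixed $S_0$.

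For $S\ge S_0$ we have $V'/V\le S/S_0$, so (19) gives

$$
E[(V'/V)^r;\,N>n_0]\le C/S_0^2.
$$

Fix $S_0\ge1/\varepsilon$ so that this is at most $\delta_0/4$. On $\{N\le n_0\}$, again for $S\ge S_0$, (13) gives

$$
V'/V\le(1-\varepsilon)^{-1}\phi\big((\hat T\wedge h)/S\big).
$$

There are three ranges of $S$.

If $S_0\le S\le\varepsilon h$, then Lemma 1, (18), and $\phi^r\le(1-\theta)^{1-r}\phi$ yield $E(V'/V)^r\le1-\delta_0/4$.

If $S>\varepsilon h$, then $V\le1/\varepsilon$ and $E(V'/V)^r\le C$, so $EV'^{\,r}\le C$.

If $S<S_0$, then $V'\le V$ always, and $V'\le V/2$ when $T\wedge h\ge2S_0/\theta$. By (b) and the unbounded supports of $F_0,F_1$, this event has probability bounded away from zero for large $\tau$.

In each range the second part of (17) holds. Q.E.D.

### D. An Upper Bound for the Remembered IRTs

Let $N_j$ and $T_j$ be the number of responses and the reinforced IRT in cycle $j$. If $T_i$ is a copy of $T_j$, call $T_j$ its *parent*. Let $\mathcal F_j$ be the history through cycle $j$, including parentage. Let $m$ be the number of cycles begun in the first $n$ trials, so that $\{j\le m\}\in\mathcal F_{j-1}$.

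**LEMMA 3.** *For large $\tau$ and all $n$,*

$$
E\sum_{j\le m}(T_j/\tau)^{1/2}\le C\,E\sum_{j\le m}N_j.
$$

**PROOF.** Condition on $\mathcal F_j$ and suppose $T_j\ge\tau$. The next cycle starts with $V\le1/\theta$, so (17) gives $EN_i\le C$ for all $i>j$. During cycle $i$, the IRTs reinforced at least $l$ cycles earlier have total weight at most $(1-\theta)^{l-1}$. The probability that $T_i$ has such a parent is thus at most $C(1-\theta)^l$.

Let $A_{k,l}$ be the event that $T_{j+l}$ is a $k$th-generation descendant of $T_j$. On this event some link in the line of descent spans at least $l/k$ cycles. Hence

$$
P(A_{k,l})\le Cl(1-\theta)^{l/k},\qquad\sum_lP(A_{k,l})\le Ck^2.\tag{20}
$$

Put $W_j=\sum_l1_{A_{k,l}}(T_{j+l}/T_j)^{1/2}$ and $\rho=EX^{1/2}$. By Jensen's inequality $\rho<1$.

Suppose $T_j\ge K\tau$, and let $\mathcal D_l$ be the event that $D_{j+1},\dots,D_{j+l}$ are all at most $KB^{-l}$. On $\mathcal D_l$, every copy of $T_j$ or of its descendants emitted in these $l$ cycles meets the time requirement by itself. Whether it is reinforced does not depend on its factor $X$. So on $\mathcal D_l$ the parentage is independent of the factors of these copies. The $l$th term of $W_j$ therefore has expectation at most

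$$
\rho^kP(A_{k,l})+B^k\min\{P(\mathcal D_l^c),\,P(A_{k,l})\}.
$$

By (20) and dominated convergence, $EW_j\le Ck^2\rho^k+o(1)$ as $K\to\infty$, uniformly in $\tau$ and the history. Fix $k$ and then $K\ge1$ so that $E(W_j\mid\mathcal F_j)\le\frac12$ whenever $T_j\ge K\tau$.

Now trace each $T_i$, $i\le m$, back $k$ generations, stopping earlier if a background IRT is reached. Let $T_j$ be the IRT at which the trace stops, and let $Q$ be the left side of the lemma. There are three contributions to $Q$.

Traces with $T_j<K\tau$ contribute at most $(KB^k)^{1/2}Em$. Traces of $k$ full generations with $T_j\ge K\tau$ contribute at most $Q/2$. The remaining traces end at a background $T_j\ge K\tau$. By (20), the expected number ending at a given such $T_j$ is at most $Ck^3$, and each has $T_i\le B^kT_j$. Moreover

$$
E\big[(T_j/\tau)^{1/2};\ T_j\ge\tau,\ T_j\text{ background}\mid\mathcal F_{j-1}\big]\le\frac{M_0+M_1}{\tau}\,E(N_j\mid\mathcal F_{j-1}).
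$$

Thus $Q\le Q/2+C\,E\sum_{j\le m}N_j$. Finally $Q$ is finite, because $m\le n$ and $T_i$ is at most $B^i$ times the total background time in the first $i$ cycles. Q.E.D.

### E. Proof of Theorem 3

*Convergence of one cycle.* Measure time in units of $\tau$, and give the measures on $[0,\infty)$ of mass at most 1 the weak topology. Suppose the initial memories converge to a limit $\nu$ with $\nu(0,\infty)>0$. In the DRL case suppose also that $\nu[1,\infty)\ge\theta$. Since $\theta_0\to0$, the sequence (12) converges in law to an independent sequence with common law

$$
(1-\alpha|\nu|)\delta_0+\alpha\,\nu L,
$$

a copy of 0 being 0. Its positive terms have densities. So almost surely no partial sum equals $D$ and no term equals a prescribed positive number. By the continuous mapping theorem, $N$, the IRTs of the cycle, and the next memory converge jointly in law.

Zero IRTs are never reinforced. If $\nu$ is a state of the reduced chain, the limit is therefore one step of that chain, with zeros interspersed among its draws. The expected number of responses is $\Lambda(\nu)/\alpha$.

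Iterating this convergence and using (17) and Fatou's lemma, we obtain for the reduced chain

$$
\sup_jE\Lambda(\nu_j)\le C\qquad\text{whenever }\nu_0[1,\infty)\ge\theta.\tag{21}
$$

*Uniqueness of $\Omega$.* We use a coupling of the kind introduced by Doeblin and Fortet (1937). The density of $G$ is bounded away from zero on some $[1/\beta,\beta]$ with $\beta>1$. Fix $t^*\ge1$ with $P(D\le t^*)>0$.

By (b), each reinforced IRT exceeds $\beta^{1/2}$ times its predecessor with positive probability. So the reinforced IRTs can reach $(t^*,\infty)$ from any state. If the last one is $s>t^*$, the first response of the next cycle can copy it and be reinforced. The next reinforced IRT thus has positive density on $[s/\beta,s\beta]\cap(t^*,\infty)$. Consequently, for any initial state, any $k$, and all large $l$, the vector $(T_{l+1},\dots,T_{l+k})$ has positive density on $(t^*,\beta t^*)^k$. Two chains with arbitrary initial states can therefore be coupled to share such a vector with positive probability.

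Thereafter give them the same apparatus randomness and couple their IRTs maximally. After $j$ further cycles of agreement, each pair of IRTs differs with probability at most $(1-\theta)^{k+j}$. By (21), the probability of any later disagreement is at most $C\sum_j(1-\theta)^{k+j}$, which is less than 1 for large $k$.

So with positive probability the two states approach each other in total variation. Start the chains at points typical of two ergodic stationary laws. The time averages of bounded Lipschitz functions then coincide, and hence so do the laws. By ergodic decomposition there is at most one stationary law.

*Passage to the limit.* It suffices to prove (10) for $\bar I_n$ and $p_n$ whenever $n=n(\tau)$ grows sufficiently fast. For fixed $\tau$, the conditional second moments of the $N_j$ are bounded. Hence $Em\to\infty$ as $n\to\infty$, and

$$
n\le E\sum_{j\le m}N_j\le n+E\max_{j\le n}N_j=n+O(\sqrt n).
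$$

Averages over $n$ trials may thus be computed from the first $m$ cycles, and any single cycle is negligible.

Let $\Omega_\tau$ be the expected occupation measure of the rescaled memories at the starts of these cycles, divided by $Em$. Summing (17) over $j\le m$ gives, for large $n$,

$$
E\sum_{j\le m}V_j^r\le C\,Em,\qquad E\sum_{j\le m}N_j^r\le C\,Em.\tag{22}
$$

The weights given to a particular $T_j$ at the starts of later cycles sum to at most 1. So Lemma 3 and (22) bound the $\Omega_\tau$-mean of $\int s^{1/2}\,d\nu$, and the $\Omega_\tau$ are tight.

Let $\Omega$ be a limit point. By the first bound in (22), it is concentrated on measures with $\nu(0,\infty)>0$. In the DRL case these measures satisfy $\nu[1,\infty)\ge\theta$. Advancing by one cycle changes $\Omega_\tau$ by at most $1/Em$ in total variation. The convergence of one cycle therefore shows that $\Omega$ is stationary for the limiting transition.

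That transition replaces $\nu(0,\infty)$ by $(1-\theta)\nu(0,\infty)+\theta$, and acts in the same way on $\nu[1,\infty)$ in the DRL case. Stationarity forces this mass to equal 1. Thus $\Omega$ is the unique stationary law of the reduced chain, and $\Omega_\tau\to\Omega$.

The second bound in (22) makes the numbers of responses uniformly integrable. Expected counts per cycle therefore converge. With the definitions (11), this gives $N^*<\infty$ and

$$
p_n\to\alpha/N^*,\qquad w_n\to1,\qquad\bar I_n(\tau t)\to1-\alpha+\alpha H(t)\quad(t>0).
$$

By (3), $\bar I_n-(1-\alpha)w_nF_1$ is a positive measure. Its mass tends to $\alpha$, and its rescaled distribution function tends pointwise to the continuous function $\alpha H$. The convergence is then uniform, which is (10).

*The mean of $H$.* In the stationary reduced chain, let $Y_j$ be the mean of $\nu_j$, and suppose $EY_j<\infty$. By (b) and $EX=1$, the next reinforced IRT has conditional mean at least $Y_j$. So $Y_j$ is a stationary integrable submartingale. It converges almost surely and hence is constant in $j$. The next reinforced IRT must then equal $Y_j$, which is impossible because it has a conditional density. Thus $EY_j=\infty$. Since $\Lambda\ge1$, (11) shows that $H$ has infinite mean. Q.E.D.

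## IV. APPLICATIONS

### A. Fixed-Interval and Fixed-Ratio Schedules

**COROLLARY.** *Under (W), $M\le\max(M_0,M_1)$ on every ratio schedule. Under the hypotheses of Theorem 3, $M/\tau\to\infty$.*

**PROOF.** On a ratio schedule, condition on the sequence $k_n$. By (1), the expected mean of $x_{n+1}$ is a convex combination of that of $x_n$ with $M_0$ or $M_1$. This and Fatou's lemma give the first statement. For the second, (10) and Fatou's lemma give $\liminf M/\tau\ge\alpha\int_0^\infty(1-H(t))\,dt=\infty$. Q.E.D.

So in the case Skinner actually discussed, selective reinforcement of long IRTs does not by itself imply slower responding (Theorem 2). With (W), weak nonreinforcement, and a long enough interval it does. The difference is then unbounded, and no matching of the two schedules is needed.

### B. Random-Interval Schedules

Norman discarded the term in $\alpha$ to obtain a mean IRT linear in $1/\gamma$, with slope proportional to $\lambda$ (his Eq. 67). That expression is bounded when $\theta_0/\gamma$ is bounded. In the same regime the Corollary gives $\gamma M\to\infty$ under (W), however small the fixed $\alpha>0$ may be. The limits $\alpha\to0$ and $\gamma\to0$ cannot be interchanged.

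This provides a test of the model. The pigeons in Norman's Table 2 made two or three hundred responses per reinforcement at the longest interval, with no sign that the number was leveling off. Theorem 3 gives no rate of convergence, so those intervals may be too short for the limit to apply. If the number continues to grow while $\theta_0/\gamma$ stays moderate, the model with (W) must be rejected.

### C. Schedules That Differentially Reinforce Low Rates

Theorem 3 covers the large values of $\alpha$ that Norman judged necessary for DRL performance, and the partially reinforced DRL schedules of his experiment. A proportion $1-\alpha$ of responses follows $F_1$ whatever the requirement. The remainder follows $H(t/\tau)$, whose shape involves neither $\alpha$ nor $F_0$ nor $F_1$. It does not involve $u_0$ either, since $u_0$ leaves the reduced chain unchanged and only multiplies $\Lambda$ by a constant. When $\alpha>\frac12$ the median IRT is of exact order $\tau$. This agrees qualitatively with Staddon's (1965) finding that the median IRT of pigeons tracks DRL requirements up to about 30 seconds.
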